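# Percentile Bootstrap Intervals Are Asymptotically Valid for General M-Estimators with a Symmetric Gaussian Limit Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study M-estimators of a Banach-valued parameter, with a functional nuisance parameter, whose rescaled criterion converges to a Gaussian process with drift. In nonstandard problems Efron's bootstrap is inconsistent, and the usual remedy requires a resample size and the rate of convergence. We show that confidence intervals often need no remedy. Suppose that resampling adds an independent copy of the noise to the limit process, that this process is symmetric under reflection of the parameter, and that the usual argmax conditions hold. Then the ordinary percentile interval for a linear functional, whose resampled limit has no atom at the true value, has asymptotic error at most nominal in each tail. Its length is of the order of the estimation error. This applies to the maximum score estimator under standard conditions.

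For a Euclidean parameter, a quadratic drift and self-similar noise with stationary increments, we prove a dichotomy. If the noise is linear, the bootstrap is consistent and the interval is exact. Otherwise the bootstrap is inconsistent and the interval is strictly conservative at every level.

For random half-samples no limit theory is needed. If a real, permutation-invariant estimator is asymptotically median unbiased, and no single observation decides the sign of its error, the range of $B$ replicates has asymptotic coverage at least $1-2/(B+1)$. The proofs rest on Gaussian isoperimetry.

**Keywords** M-estimation · Percentile interval · Bootstrap · Cube root asymptotics · Nuisance parameter · Gaussian isoperimetric inequality

**AMS Subject Classification** Primary: 62G09 · 62G15 · Secondary: 62G20 · 60G15 · 60E15

## 1 Introduction

Many semiparametric estimators maximize a criterion in which an unknown function has been replaced by an estimate. Let $X_1,\dots,X_n$ be independent with law $\mathbb P$ and empirical measure $\mathbb P_n$. The parameter $\theta_0$ maximizes $\mathbb P\mathbf m_{\theta,h^0}$, and its estimator $\theta_n$ maximizes $\mathbb P_n\mathbf m_{\theta,\hat h}$. Under conditions developed by Kim and Pollard (1990), Lee (2012), Delsol and Van Keilegom (2020) and Bouzebda, Elhattab and Ferfache (2022),
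$$r_n(\theta_n-\theta_0)\Rightarrow\arg\max_\gamma\{\Lambda(\gamma)+\mathbb G(\gamma)\},$$
where $\Lambda$ is deterministic and $\mathbb G$ is a centered Gaussian process. For a nonsmooth criterion the rate is typically slower than $\sqrt n$, and the limit is not normal.

The bootstrap of Efron (1979) is consistent in regular semiparametric problems (Cheng and Huang 2010), but not in cube root problems. See Abrevaya and Huang (2005), Léger and MacGibbon (2006), Kosorok (2008) and Sen, Banerjee and Woodroofe (2010). Cattaneo, Jansson and Nagasawa (2020) trace the failure to a random drift in the bootstrap criterion, which is absent only when $\mathbb G$ is linear. They repair it by estimating a Hessian and reshaping the criterion.

The most general remedy is the $m$ out of $n$ bootstrap (Lee and Pun 2006; Lee 2012; Lee and Yang 2020). Bouzebda, Elhattab and Ferfache (2022) extend it to Banach-valued parameters with functional nuisance parameters. Their intervals require $r_n$ and a choice of $m$. They stress that this choice remains unresolved, and their simulations show how much it matters.

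The purpose of this paper is to show that, for confidence intervals, both requirements can be dropped in a large class of problems. Resample $n$ out of $n$, recompute the estimator, and report two quantiles of the replicates. This is the percentile interval of Efron (1981). We prove three results about it.

1. Suppose that the resampled criterion converges to $\Lambda+\mathbb G+\mathbb G^1$, where $\mathbb G^1$ is an independent copy of $\mathbb G$, and that $\Lambda+\mathbb G$ is symmetric in law under $\gamma\mapsto-\gamma$. Under the usual argmax conditions and a no-atom condition, the percentile interval is asymptotically valid (Theorem 3.2). Symmetry is automatic when $\Lambda$ is quadratic and $\mathbb G$ has stationary increments, as in Kim and Pollard (1990). Theorem 3.5 gives empirical process conditions under which all these assumptions hold.
2. For a Euclidean parameter, a quadratic drift and self-similar noise with stationary increments, three properties are equivalent: linearity of $\mathbb G$, consistency of the bootstrap, and exactness of the interval (Theorem 3.4).
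3. With random half-samples, a validity theorem holds for every real, permutation-invariant estimator that is asymptotically median unbiased and has no pivotal observation (Theorem 3.7). No criterion, rate or limit law is assumed.

The idea is as follows. Whether the interval covers the truth depends on the bootstrap probability $p_n$ that a replicate falls below the truth. In the limit, $p_n$ is a Gaussian smoothing of an indicator. Its normal score is therefore a 1-Lipschitz function of the Gaussian noise, however irregular the estimator is. By the Gaussian isoperimetric inequality, this score is no more dispersed than a standard normal variable. Asymptotically normal estimators are thus the least favorable case.

The closest earlier work is that of Léger and MacGibbon (2006). In simulations for Chernoff's estimator of the mode, they found that basic bootstrap intervals undercover while percentile intervals overcover. We know of no proof of the second observation; it follows from Theorems 3.4 and 3.5. Cavaliere and Georgiev (2020) give conditions under which bootstrap $p$-values remain uniform although the bootstrap law has a random limit. Our $p$-values are not uniform.

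Hartigan (1969) showed that random subsample means from a continuous symmetric law divide the line into intervals that are equally likely to contain the center. Theorem 3.7 extends this, as an asymptotic inequality for the two outer intervals, to irregular estimators. The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) also relies on median unbiasedness and needs no rate. It needs no stability condition either, but it uses disjoint batches, whose independence drives its proof. Our replicates overlap.

Our analytic tools are the inequality and tensorization argument of Bobkov (1997), and the gradient bound for Gaussian smoothing of Bakry and Ledoux (1996). The latter also underlies randomized smoothing in machine learning (Cohen, Rosenfeld and Kolter 2019), and a discrete form appears in Khot et al. (2007). Theorem 3.7 is close in spirit to the noise stability theorems of Borell (1985) and of Mossel, O'Donnell and Oleszkiewicz (2010), but it imposes no hypercontractivity on the observations.

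Section 2 fixes notation and Section 3 states the results. Section 4 discusses their limits. The proofs are in Section 5, and the Appendix treats three examples.

## 2 Notation

Write $\mathcal X=(X_1,\dots,X_n)$. The point $\theta_0$ is interior to a closed subset $\Theta$ of a separable Banach space $\mathcal B$. The nuisance parameter lies in a complete separable metric space $(\mathcal H,d_{\mathcal H})$. The map $(\theta,h,x)\mapsto\mathbf m_{\theta,h}(x)$ is jointly measurable, and $\tilde{\mathbf m}_{\theta,h}=\mathbf m_{\theta,h}-\mathbf m_{\theta_0,h}$. Weak convergence, written $\Rightarrow$, and covering numbers are as in van der Vaart and Wellner (1996).

The weight vector $W=(W_1,\dots,W_n)$ is independent of $\mathcal X$ and is of one of two kinds:

- multinomial with $n$ trials and equal cell probabilities, which gives Efron's bootstrap;
- i.i.d. and nonnegative, from a fixed law with mean one and variance one, which includes the Bayesian, Poisson and half-sample bootstraps.

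Let $W^1,W^2,\dots$ be independent copies of $W$, let $W^0=(1,\dots,1)$, and put
$$\mathbb P_n^j=n^{-1}\sum_{i=1}^nW_i^j\delta_{X_i}.$$
The pair $(\theta_n^j,\hat h^j)\in\Theta\times\mathcal H$ is a measurable function of $(\mathcal X,W^j)$, the same for all $j\ge1$. The index $j=0$ refers to the original estimators. We allow $\hat h^j=\hat h^0$. For constants $r_n\to\infty$ and $a_n>0$, set
$$\gamma_n^j=r_n(\theta_n^j-\theta_0),\qquad \mathbb M_n^j(\gamma)=a_n\mathbb P_n^j\tilde{\mathbf m}_{\theta_0+\gamma/r_n,\hat h^j}.$$
We write $\mathbb P_W$ for probability given $\mathcal X$, and $\Pr$ and $E$ for overall probability and expectation.

Fix a continuous linear functional $\lambda\ne0$ on $\mathcal B$. Except in Section 3.4, the target is $t_0=\lambda(\theta_0)$ and the replicates are $t^j=\lambda(\theta_n^j)$, $j\ge1$. Define
$$q_n(u)=\inf\{t:\mathbb P_W(t^1\le t)\ge u\},\qquad p_n=\mathbb P_W(t^1\le t_0).$$
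For $0<\alpha<1/2$, the percentile interval is $J_n(\alpha)=[q_n(\alpha),q_n(1-\alpha)]$, and its length is $|J_n(\alpha)|$. Note that
$$\{t_0<q_n(\alpha)\}=\{p_n<\alpha\},\qquad\{t_0>q_n(1-\alpha)\}\subset\{p_n\ge1-\alpha\}.\tag{1}$$
The ordered values of $t^1,\dots,t^B$ are $t_{(1)}\le\dots\le t_{(B)}$.

Finally, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$, and $z=\Phi^{-1}(1-\alpha)$. Put $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I''=-1/I$ on $(0,1)$. A *contraction* is a nondecreasing 1-Lipschitz function $\varrho:\mathbb R\to\mathbb R$. It is *strict* if $|\varrho(x)-\varrho(y)|<|x-y|$ whenever $x\ne y$. Constants $C$ may change from line to line.

## 3 Main Results

### 3.1 Coverage

Let $\Lambda:\mathcal B\to\mathbb R$ be continuous. Let $\mathbb G,\mathbb G^1,\mathbb G^2,\dots$ be i.i.d. centered Gaussian processes on $\mathcal B$ with continuous paths, and put $\mathbb G^0=0$. We use the following assumptions.

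**(A1)** For every $k$ and every closed ball $K$ centered at zero,
$$(\mathbb M_n^j)_{0\le j\le k}\Rightarrow(\Lambda+\mathbb G+\mathbb G^j)_{0\le j\le k}\quad\text{in }\ell^\infty(K)^{k+1}.$$

**(A2)** Almost surely, each $\Lambda+\mathbb G+\mathbb G^j$ has a well-separated maximizer $\gamma^j$. That is, its maximum exceeds its supremum outside any neighborhood of $\gamma^j$.

**(A3)** For $j=0,1$, $\|\gamma_n^j\|=O_P(1)$, and $\mathbb M_n^j(\gamma_n^j)\ge\sup_K\mathbb M_n^j-o_P(1)$ for every such $K$.

**(A4)** $\Pr(\lambda(\gamma^1)=0)=0$ and $0<\Pr(\lambda(\gamma^1)<0)<1$.

**(A5)** $\Lambda$ is even, and $\gamma\mapsto\mathbb G(-\gamma)$ has the same law as $\mathbb G$.

**Remark 3.1** Assumption (A1) does not assert that the bootstrap is consistent. It says only that resampling adds an independent copy of the sampling noise to the criterion. Since $\mathbb G(0)=0$, the second part of (A5) holds whenever the variance of $\mathbb G(\gamma)-\mathbb G(\gamma')$ depends only on $\gamma-\gamma'$. The drift need not be quadratic, and $r_n$ is arbitrary.

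**Theorem 3.2** *Assume (A1)–(A4), and let $0<\alpha<1/2$.*

*(i) We have $|J_n(\alpha)|=O_P(r_n^{-1})$, and there is a contraction $\varrho$ such that $p_n\Rightarrow\Phi(\varrho(Z))$. If $|\varrho(0)|<z$, then*
$$\liminf_n\Pr(t_0\in J_n(\alpha))\ge\Pr(|Z+\varrho(0)|<z).\tag{2}$$

*(ii) If (A5) also holds, then*
$$\limsup_n\Pr(t_0<q_n(\alpha))\le\alpha,\qquad\limsup_n\Pr(t_0>q_n(1-\alpha))\le\alpha.\tag{3}$$
*Thus $J_n(\alpha)$ has asymptotic coverage at least $1-2\alpha$. Moreover, for fixed $B$ and $1\le k\le B/2$,*
$$\liminf_n\Pr\big(t_{(k)}\le t_0\le t_{(B+1-k)}\big)\ge1-\frac{2k}{B+1}.\tag{4}$$

*(iii) If (A5) is replaced by the weaker condition $\Pr(\lambda(\gamma^1)<0)=1/2$, then for every fixed $B$,*
$$\limsup_n\Pr(t_0<t_{(1)})\le\frac1{B+1},\qquad\limsup_n\Pr(t_0>t_{(B)})\le\frac1{B+1},\tag{5}$$
*and for $\alpha\le1/4$,*
$$\liminf_n\Pr(t_0\in J_n(\alpha))\ge1-2\alpha-10\alpha^4.\tag{6}$$

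**Remark 3.3** The right side of (2) is the coverage of the normal interval for an estimator whose bias is $\varrho(0)$ standard errors. For a nominal 95% interval, the right side of (6) exceeds $0.94999$. Joint regions for finitely many functionals follow from Bonferroni's inequality. The theorem does not cover the basic interval, obtained by reflecting $J_n(\alpha)$ about $\lambda(\theta_n^0)$.

### 3.2 Exactness and Consistency

We now specialize to the limits that arise most often.

**(B)** $\mathcal B=\mathbb R^d$ and $\Lambda(\gamma)=-\frac12\gamma^\top V\gamma$, with $V$ positive definite. Also
$$\mathbb G(\gamma)=\mathbb G_0(\gamma)+\gamma^\top Y,$$
where $Y$ is a centered Gaussian vector, possibly zero, independent of the centered Gaussian process $\mathbb G_0$. We have $\mathbb G_0(0)=0$ and $E\{\mathbb G_0(\gamma)-\mathbb G_0(\gamma')\}^2=\sigma^2(\gamma-\gamma')$. The function $\sigma$ is continuous and positive away from zero, and for some $\beta\in(0,1]$ it satisfies $\sigma(a\gamma)=a^\beta\sigma(\gamma)$ for all $a>0$.

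The vector $Y$ represents a first-order effect of estimating the nuisance parameter. The process $\mathbb G$ is linear exactly when $\beta=1$. Cube root problems have $\beta=1/2$.

**Theorem 3.4** *Assume (A1), (A3) and (B). Then (A2), (A4) and (A5) hold for every $\lambda\neq0$. For every $0<\alpha<1/2$:*

*(i) If $\beta=1$, the conditional law of $r_n(\theta_n^1-\theta_n^0)$ converges weakly in probability to the law of $\gamma^0$, and $\Pr(t_0\in J_n(\alpha))\to1-2\alpha$.*

*(ii) If $\beta<1$, the conditional law of $r_n\lambda(\theta_n^1-\theta_n^0)$ does not converge weakly in probability to the law of $\lambda(\gamma^0)$, and both inequalities in (3) are strict.*

*(iii) Suppose $Y=0$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\lambda(\gamma^0)$. For every $M>0$,*
$$\limsup_nE\min\{r_n|J_n(\alpha)|,M\}\le2^{1/(4-2\beta)}\cdot2E[\lambda(\gamma^0)\mid\lambda(\gamma^0)>c_\alpha].$$

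The infeasible interval based on the true limit law has rescaled length $2c_\alpha$. Part (iii) bounds the cost of not knowing that law. The quantile is replaced by the corresponding tail mean, and there is a further factor, equal to $2^{1/3}$ in cube root problems.

### 3.3 Empirical Process Conditions

Let $\Theta\subset\mathbb R^d$ be compact, and let $\beta$, $V$ and $\sigma$ be as in (B). Put $r_n=n^{1/(4-2\beta)}$ and $a_n=r_n^2$. For $0<\delta\le\operatorname{diam}\Theta$, let $M_\delta$ be a measurable envelope of
$$\mathcal M_\delta=\{\tilde{\mathbf m}_{\theta,h}:\theta\in\Theta,\ |\theta-\theta_0|\le\delta,\ h\in\mathcal H\}.$$

**(C1)** We have $\mathbb PM_\delta^2\le C\delta^{2\beta}$. For every $\eta>0$, $\delta^{-2\beta}\mathbb PM_\delta^2\mathbf 1\{M_\delta>\eta\delta^{2\beta-2}\}\to0$ as $\delta\to0$. With $Q$ ranging over finitely supported laws,
$$\int_0^1\sup_\delta\sup_Q\sqrt{\log N(\epsilon\|M_\delta\|_{Q,2},\mathcal M_\delta,L^2(Q))}\,d\epsilon<\infty.$$

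**(C2)** As $\delta\to0$ and $h\to h^0$, uniformly for $\gamma,\gamma'$ in bounded sets,
$$\delta^{-2\beta}\mathbb P(\tilde{\mathbf m}_{\theta_0+\delta\gamma,h}-\tilde{\mathbf m}_{\theta_0+\delta\gamma',h^0})^2\to\sigma^2(\gamma-\gamma').$$

**(C3)** For each $\epsilon>0$, $\sup_{|\theta-\theta_0|>\epsilon}\mathbb P\tilde{\mathbf m}_{\theta,h}$ is bounded above by a negative constant for $h$ near $h^0$. There is a map $\Gamma:\mathcal H\to\mathbb R^d$ with $\Gamma(h^0)=0$ such that, as $b\to0$ and $h\to h^0$,
$$\mathbb P\tilde{\mathbf m}_{\theta_0+b,h}=\Gamma(h)^\top b-\tfrac12b^\top Vb+o(|b|^2).$$

**(C4)** For $j=0,1$, $d_{\mathcal H}(\hat h^j,h^0)=o_P(1)$ and
$$r_n\Gamma(\hat h^j)=n^{-1/2}\sum_iW_i^j\psi_n(X_i)+o_P(1).$$
Here $\mathbb P\psi_n=0$ and $\mathbb P\psi_n\psi_n^\top$ converges. For all $\eta>0$ and $\gamma$, $\mathbb P|\psi_n|^2\mathbf 1\{|\psi_n|>\eta\sqrt n\}\to0$ and $r_n^\beta\mathbb P(\psi_n\tilde{\mathbf m}_{\theta_0+\gamma/r_n,h^0})\to0$.

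**(C5)** For $j=0,1$, $\mathbb P_n^j\mathbf m_{\theta_n^j,\hat h^j}\ge\sup_{\theta\in\Theta}\mathbb P_n^j\mathbf m_{\theta,\hat h^j}-o_P(r_n^{-2})$.

Conditions (C1)–(C3) do not involve resampling. If $\hat h^0$ is consistent and $r_n\Gamma(\hat h^0)=o_P(1)$, then (C4) holds with $\psi_n=0$ and $\hat h^j=\hat h^0$. In that case the nuisance parameter is estimated only once.

**Theorem 3.5** *Conditions (C1)–(C5) imply (A1), (A3) and (B). Hence the conclusions of Theorems 3.2 and 3.4 hold for every $\lambda\ne0$.*

### 3.4 Arbitrary Estimators

Let $T$ be a measurable, permutation-invariant, real function of a finite sample, and let $t_0\in\mathbb R$. Write $\mathcal X\setminus i$ for the sample without $X_i$. Each replicate $t^j$ is now the value of $T$ on a random half-sample, which retains each observation independently with probability $1/2$.

**(D1)** $\Pr(T(\mathcal X)\le t_0)\to1/2$.

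**(D2)** $\Pr\big(\mathbf 1\{T(\mathcal X\setminus i)\le t_0\}\ne\mathbf 1\{T(\mathcal X)\le t_0\}\text{ for some }i\le n\big)\to0$.

**Remark 3.6** Both conditions concern ordinary i.i.d. samples. Suppose that $r_n(T(\mathcal X)-t_0)$ has a limit law with no atom at zero. Then (D2) holds if $r_n\max_i|T(\mathcal X\setminus i)-T(\mathcal X)|\to0$ in probability, however slowly.

**Theorem 3.7** *Under (D1) and (D2), the half-sample replicates satisfy (5) and (6).*

**Remark 3.8** In particular, the range of 39 half-sample replicates is an asymptotic 95% confidence interval. The bounds (5) are attained by the sample mean when the variance is finite and positive.

Condition (D2) cannot be removed. For uniform observations on $(0,t_0)$, the estimator $2^{1/n}\max_iX_i$ satisfies (D1) exactly. Yet for each fixed $B$, all replicates lie below $t_0$ with limiting probability at least $1/4$. This is the limiting probability that no observation exceeds $t_0(1-2\log2/n)$.

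## 4 Concluding Remarks

Estimating the law of an M-estimator and covering its target are different tasks. Under the assumptions of Theorem 3.4 with $\beta<1$, Efron's bootstrap fails at the first and succeeds at the second. The $m$ out of $n$ bootstrap remains useful when one wants the law itself or exact coverage.

The results have limits. An asymptotic bias, for example from the nuisance estimator, can lower coverage, as it does in regular problems. Limits with influential single observations, such as endpoint estimators, are not covered. We have not verified our assumptions for the monotone single index example of Bouzebda, Elhattab and Ferfache (2022). We do not know whether the term $10\alpha^4$ in (6) can be removed. All statements are asymptotic, and we report no simulations.

## 5 Mathematical Developments

We use Bobkov's (1997) inequality. If $\xi$ is standard normal in $\mathbb R^k$ and $f:\mathbb R^k\to[0,1]$ is smooth, then
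$$I(Ef(\xi))\le E\sqrt{I(f(\xi))^2+|\nabla f(\xi)|^2}\le EI(f(\xi))+E|\nabla f(\xi)|.\tag{7}$$
We also use the following fact. If an indicator $\chi$ is defined on the same space as $Z$, then
$$E[\chi Z]\le I(E\chi).\tag{8}$$
When $0<E\chi<1$, equality holds only if $\chi=\mathbf 1\{Z>c\}$ almost surely, with $c=-\Phi^{-1}(E\chi)$. Both claims follow by taking expectations in $(\mathbf 1\{Z>c\}-\chi)(Z-c)\ge0$.

**Lemma 5.1** *Let $p$ and $S$ be random variables in $[0,1]$, with $0<Ep<1$. Suppose that every smooth $g:[0,1]\to(0,1)$ satisfies*
$$I(Eg(p))\le EI(g(p))+E[S\,|g'(p)|\,I(p)].\tag{9}$$
*Then $p$ has the law of $\Phi(\varrho(Z))$ for a contraction $\varrho$. If $S<1$ almost surely, $\varrho$ is strict.*

**Proof.** By continuity, (9) extends to smooth $g$ with values in $[0,1]$. Put
$$R(u)=\Pr(p\le\Phi(u)),\qquad R_S(u)=E[S\,\mathbf 1\{p\le\Phi(u)\}].$$
Fix a point $u$ where both are differentiable. Take a smooth nonincreasing $\omega$, equal to one on $(-\infty,u]$ and zero on $[u+\delta,\infty)$, with $|\omega'|\le(1+\delta)/\delta$. For $g=\omega\circ\Phi^{-1}$ we have $g'I=\omega'\circ\Phi^{-1}$. Letting $\delta\to0$ in (9) gives $I(R(u))\le R_S'(u)$.

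Almost everywhere, $R_S'=sR'$, where $s(u)=E[S\mid p=\Phi(u)]$. Hence $\Psi=\Phi^{-1}\circ R$ satisfies $\Psi'\ge1$ almost everywhere on the interval where it is finite. The inequality is strict if $S<1$ almost surely. As $\Psi$ is monotone, $\Psi(u+t)\ge\Psi(u)+t$ for all $u$ and $t\ge0$.

Since $0<Ep<1$, the function $R$ is somewhere positive and somewhere less than one. It follows that $R(+\infty)=1$ and $R(-\infty)=0$. Thus $\Phi^{-1}(p)$ is finite and has the law of $\varrho(Z)$, where $\varrho(x)=\inf\{u:\Psi(u)\ge x\}$. If $u=\varrho(x)<v=\varrho(y)$, then
$$y-x\ge\Psi(v-)-\Psi(u)\ge\int_u^v\Psi'\ge v-u.$$
The last inequality is strict when $S<1$ almost surely. □

**Lemma 5.2** *Let $\xi$ be a sequence of independent standard normal variables, and let $A\subset\mathbb R^{\mathbb N}$ be a Borel set. Put $p(x)=\Pr(x+\xi\in A)$. There is a function $S:\mathbb R^{\mathbb N}\to[0,1]$ such that $(p(\xi),S(\xi))$ satisfies (9). If $S(x)=1$, then $\{x+\xi\in A\}=\{\langle e,\xi\rangle>c\}$ almost surely, for some unit vector $e\in\ell^2$ and some $c\in\mathbb R$.*

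**Proof.** Let $v_i(x)=E[\mathbf 1_A(x+\xi)\xi_i]$. By Bessel's inequality $v(x)\in\ell^2$. Applying (8) with $Z=\langle e,\xi\rangle$ gives $\langle e,v(x)\rangle\le I(p(x))$ for each unit vector $e$. So $S=|v|/I(p)$, with $0/0=0$, takes values in $[0,1]$. The last assertion is the equality case of (8).

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and $p^{(k)}=E[p(\xi)\mid\mathcal F_k]$. As a function on $\mathbb R^k$, $p^{(k)}$ is the convolution of a bounded function with the standard normal density. It is smooth, and $\partial_ip^{(k)}=E[v_i(\xi)\mid\mathcal F_k]$. By (7),
$$I(Eg(p^{(k)}))\le EI(g(p^{(k)}))+E\big[|g'(p^{(k)})|\,|v(\xi)|\big].$$
Let $k\to\infty$ and use martingale convergence. □

**Lemma 5.3** *Suppose $p_n\Rightarrow p=\Phi(\varrho(Z))$ for a contraction $\varrho$.*

*(a) If $|\varrho(0)|<z$, then (2) holds.*

*(b) If $\varrho(0)=0$, then (3) and (4) hold. If $\varrho$ is also strict, the inequalities (3) are strict.*

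*(c) If $Ep=1/2$, then (5) and (6) hold.*

**Proof.** By (1) and the portmanteau theorem, the two error probabilities of $J_n(\alpha)$ have upper limits at most $\Pr(\varrho(Z)\le-z)$ and $\Pr(\varrho(Z)\ge z)$.

The value $\varrho(x)$ lies between $\varrho(0)$ and $\varrho(0)+x$. This gives (a) and (3). If $\varrho$ is strict and $\varrho(0)=0$, then $\varrho(-z)>-z$ and $\varrho(z)<z$. By continuity, (3) is then strict.

The error probability in (4) is at most $Ew(p_n)$, where
$$w(u)=\Pr\{\mathrm{Bin}(B,u)\le k-1\}+\Pr\{\mathrm{Bin}(B,u)\ge B+1-k\}.$$
This polynomial is symmetric about $1/2$. Its derivative has the sign of $u^{B-k}(1-u)^{k-1}-u^{k-1}(1-u)^{B-k}$, so it increases on $[1/2,1]$. Since $|\varrho(Z)|\le|Z|$, we get $Ew(p)\le\int_0^1w=2k/(B+1)$. This proves (b).

For (c), put $U=\Phi(Z)$. The function $\varrho(x)-x$ is continuous and nonincreasing, and $Ep=EU$. So it vanishes at some $x_0$. For a differentiable convex $f$,
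$$f(U)-f(p)\ge f'(p)(U-p)\ge f'(\Phi(x_0))(U-p),$$
and hence $Ef(p)\le Ef(U)$. The two probabilities in (5) are at most $E(1-p_n)^B$ and $Ep_n^B$, so (5) follows.

It remains to prove (6). There is nothing to prove if both $\Pr(p\le\alpha)$ and $\Pr(p\ge1-\alpha)$ are at most $\alpha$. Replacing $p$ by $1-p$ if necessary, assume $\Pr(p\le\alpha)=\Phi(\epsilon-z)$ with $\epsilon>0$. Then $\varrho(\epsilon-z)=-z$, so $\varrho(x)\le\max(-z,x-\epsilon)$. Therefore $\Pr(p\ge1-\alpha)\le\Phi(-z-\epsilon)$, and
$$\tfrac12=Ep\le E\max\{\alpha,\Phi(Z-\epsilon)\}\le\Phi(-\epsilon/\sqrt2)+\alpha\Phi(\epsilon-z).$$
Since $\alpha\le1/4$, this forces $\epsilon\le\sqrt2\,\Phi^{-1}(3/4)<0.954$. On that range, concavity gives $\Phi(\epsilon/\sqrt2)-\frac12\ge0.26\epsilon$. Also $\Phi(\epsilon-z)\le\alpha+0.4\epsilon$. Hence $0.26\epsilon\le\alpha^2+0.1\epsilon$, so $\epsilon\le6.25\alpha^2$. Because $|\varphi'|\le1/4$, the total error is at most
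$$\Phi(-z+\epsilon)+\Phi(-z-\epsilon)\le2\alpha+\epsilon^2/4\le2\alpha+10\alpha^4.\qquad\square$$

**Proof of Theorem 3.2.** We first show that
$$\boldsymbol\gamma_n=(\gamma_n^0,\dots,\gamma_n^k)\Rightarrow\boldsymbol\gamma=(\gamma^0,\dots,\gamma^k).\tag{10}$$
The process $\mathbb S(u_0,\dots,u_k)=\sum_j(\Lambda+\mathbb G+\mathbb G^j)(u_j)$ has the well-separated maximizer $\boldsymbol\gamma$. Let $F\subset\mathcal B^{k+1}$ be closed, and put $K'=K^{k+1}$. By (A1) and (A3),
$$\limsup_n\Pr(\boldsymbol\gamma_n\in F\cap K')\le\Pr\Big(\sup_{F\cap K'}\mathbb S\ge\sup_{K'}\mathbb S\Big)\le\Pr(\boldsymbol\gamma\in F)+\Pr(\boldsymbol\gamma\notin K').$$
Let the radius of $K$ grow and use (A3) again. This gives (10).

We now pass from joint limits of replicates to the conditional law, in the spirit of Bücher and Kojadinovic (2019). Put $p=\Pr(\lambda(\gamma^1)<0\mid\mathbb G)$. By conditional independence, (10) and (A4),
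$$Ep_n^k=\Pr(\lambda(\gamma_n^j)\le0,\ 1\le j\le k)\to Ep^k\quad\text{for every }k.$$
Hence $p_n\Rightarrow p$, and $0<Ep<1$.

Let $\mathcal D$ be a countable dense subset of $\mathcal B$. By Gram–Schmidt orthogonalization we may write $\mathbb G=G_\xi$ and $\mathbb G^1=G_{\xi^1}$ on $\mathcal D$. Here $\xi,\xi^1$ are independent standard normal sequences, and each $G_x(\gamma)$ is a finite linear combination of the coordinates of $x$. Define
$$A=\Big\{x:\sup_{\gamma\in\mathcal D,\,\lambda(\gamma)<0}(\Lambda+G_x)(\gamma)>\sup_{\gamma\in\mathcal D,\,\lambda(\gamma)\ge0}(\Lambda+G_x)(\gamma)\Big\}.$$
By continuity of paths, (A2) and (A4), the events $\{\lambda(\gamma^1)<0\}$ and $\{\xi+\xi^1\in A\}$ agree almost surely. Lemmas 5.2 and 5.1 now show that $p$ has the law of $\Phi(\varrho(Z))$ for a contraction $\varrho$.

Under (A5), reflect both $\mathbb G$ and $\mathbb G^1$. This preserves their joint law and replaces $p$ by $1-p$. So $\varrho(Z)$ is symmetric. Since $\varrho$ is continuous and nondecreasing, $\varrho(0)=0$. Under the hypothesis of (iii), $Ep=1/2$. Lemma 5.3 gives (2)–(6).

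Finally, $r_n|J_n(\alpha)|>2c$ implies $\mathbb P_W(|\lambda(\gamma_n^1)|>c)\ge\alpha$. Markov's inequality and (A3) give $|J_n(\alpha)|=O_P(r_n^{-1})$. □

**Proof of Theorem 3.4.** We use standard facts on Gaussian measures (Bogachev 1998). Shifts by elements of the Cameron–Martin space give equivalent laws, which vary continuously in total variation. The support is the closure of that space. The expansion along an orthonormal basis of that space converges almost surely.

*Step 1: preliminaries.* Assumption (A5) follows from Remark 3.1. Let $\mathbb E$ be the separable Banach space of continuous $g:\mathbb R^d\to\mathbb R$ with $g(\gamma)=o(|\gamma|^2)$ at infinity, normed by $\sup_\gamma|g(\gamma)|/(1+|\gamma|^2)$. Self-similarity gives $E\sup_{|\gamma|\le R}|\mathbb G_0(\gamma)|=CR^\beta$. Summing over dyadic $R$ shows that $\mathbb G\in\mathbb E$ almost surely.

Maximizers therefore exist. A continuous Gaussian process on $\mathbb R^d$ with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard 1990, Lemma 2.6). This proves (A2).

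The variogram $\sigma^2$ is conditionally negative definite and homogeneous. Hence $e^{-\sigma^2}$ is the characteristic function of a symmetric stable law of index $2\beta$. By the spectral representation of such laws (Samorodnitsky and Taqqu 1994),
$$\sigma^2(\gamma)=\int|u^\top\gamma|^{2\beta}\mu(du)$$
for a finite measure $\mu$ on the unit sphere. Since $\sigma$ is positive away from zero, $\Sigma=\int uu^\top\mu(du)$ is invertible.

*Step 2: the case $\beta=1$.* Here $\mathbb G(\gamma)=\gamma^\top U$ for a nondegenerate Gaussian vector $U$. Thus $\gamma^0=V^{-1}U$, and the differences $\gamma^j-\gamma^0$, $j\ge1$, are independent copies of $\gamma^0$, independent of $U$. So (A4) holds and $p$ is uniform.

Let $f$ be bounded and continuous. By (10), the first two moments of $E[f(\gamma_n^1-\gamma_n^0)\mid\mathcal X]$ converge to $Ef(\gamma^0)$ and its square. This proves consistency. Coverage holds if $\alpha<p_n<1-\alpha$. It requires $p_n\ge\alpha$ and $\mathbb P_W(t^1<t_0)\le1-\alpha$. Since $\Pr(t^1=t_0)\to0$, part (i) follows.

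*Step 3: no atoms when $\beta<1$.* Let $\mathbb H_0\subset\mathbb H$ be the Cameron–Martin spaces of $\mathbb G_0$ and $\mathbb G$. The inclusion is continuous, and $\mathbb H$ is obtained from $\mathbb H_0$ by adding some linear functions.

Fix a smooth compactly supported $\omega$ with $\omega(s)=s$ on $[-1,1]$. The Cameron–Martin space of fractional Brownian motion of index $\beta$ contains every smooth compactly supported $f$ with $f(0)=0$, because $\int|\hat f(s)|^2|s|^{1+2\beta}ds<\infty$. The covariance of $\mathbb G_0$ is the $\mu$-mixture of the covariances of this motion at times $u^\top\gamma$. Hence, for $b\in\mathbb R^d$ and $R>0$, the function
$$g_{b,R}(\gamma)=\int(u^\top\Sigma^{-1}b)\,R\,\omega(u^\top\gamma/R)\,\mu(du)$$
belongs to $\mathbb H_0$. It is linear in $b$, equals $b^\top\gamma$ for $|\gamma|\le R$, and is bounded by $C|b||\gamma|$. Consequently the closure $\mathbb E_0$ of $\mathbb H_0$ in $\mathbb E$ contains all linear functions, and is the support of $\mathbb G$.

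The next argument uses Cameron–Martin shifts as in Cattaneo et al. (2025). Fix $s\in\{1,\sqrt2\}$. Let $\gamma(b)$ maximize $\Lambda(\gamma)+s\mathbb G(\gamma)+b^\top V\gamma$, and let $\gamma_R(b)$ maximize it over $|\gamma|\le R$. Completing the square and using stationarity of increments shows that $\gamma(b)$ has the law of $b+\gamma(0)$.

Suppose $\Pr(\lambda(\gamma(0))=y)=4\delta>0$. Choose $R$ with $\Pr(|\gamma(0)|>R-1)<\delta$. For $|b|\le1$,
$$\Pr\big(\lambda(\gamma_R(b))=y+\lambda(b)\big)\ge3\delta.$$
On the ball, the added linear term equals $g_{Vb,R}$. So for small $b$, the laws of $\gamma_R(b)$ and $\gamma_R(0)$ differ by less than $\delta$ on every event. Thus $\lambda(\gamma(0))$ has an atom of mass at least $\delta$ at $y+\lambda(b)$ for every small $b$, which is impossible.

Hence $\lambda(\gamma^0)$ and $\lambda(\gamma^1)$ have continuous laws. With symmetry, this proves (A4).

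*Step 4: strictness when $\beta<1$.* For $g\in\mathbb E$, put
$$D(g)=\sup_{\lambda\ge0}(\Lambda+g)-\sup_{\lambda\le0}(\Lambda+g).$$
Each supremum is convex and locally bounded in $g$, so $D$ is continuous. The sets $O_\pm=\{g\in\mathbb E_0:\pm D(g)>0\}$ are open in $\mathbb E_0$. By (A2) and (A4), both are nonempty, and $D(\mathbb G+\mathbb G^1)\ne0$ almost surely.

Let $(g_i)$ be an orthonormal basis of $\mathbb H$. Write $G_x=\sum_ix_ig_i$ whenever this series converges in $\mathbb E$. Apply Lemma 5.2 with $A=\{x:G_x\in O_-\}$, so that $p(\xi)$ has the law of $p$. We claim that $S(\xi)<1$ almost surely.

Otherwise there are a point $x$ with $G_x\in\mathbb E_0$, a unit vector $e$ and a number $c$ such that, almost surely,
$$G_x+G_\xi\in O_-\iff\langle e,\xi\rangle>c,\qquad G_x+G_\xi\in O_+\iff\langle e,\xi\rangle<c.$$
For $b\in\ell^2$, the laws of $\xi+b$ and $\xi$ are equivalent. Therefore
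$$\Pr\big(G_x+G_\xi\in O_-\cap(O_+-G_b)\big)=\Pr\big(c<\langle e,\xi\rangle<c-\langle e,b\rangle\big).$$
The variable $G_x+G_\xi$ has support $\mathbb E_0$. So the open set $O_-\cap(O_+-G_b)$ is nonempty exactly when $\langle e,b\rangle<0$. Restricting to $\mathbb H_0$, we find $g_*\in\mathbb H_0$ such that
$$\mathcal C:=\{g\in\mathbb H_0:(O_-+g)\cap O_+\ne\emptyset\}=\{g\in\mathbb H_0:\langle g_*,g\rangle_{\mathbb H_0}>0\}.$$
Because $\mathbb H_0$ is dense in $\mathbb E_0$, the set $\mathcal C$ is nonempty. Thus $g_*\ne0$.

For $a>0$, the map $g\mapsto a^{-2}g(a\,\cdot)$ is a linear bijection of $\mathbb H_0$ and of $\mathbb E_0$, and it multiplies $D$ by $a^{-2}$. It therefore preserves $\mathcal C$. Since $\mathcal C$ is a cone, so does $g\mapsto a^{-\beta}g(a\,\cdot)$. This last map is unitary on $\mathbb H_0$, by self-similarity. A unitary map that preserves a half-space fixes its normal vector, so
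$$g_*(a\gamma)=a^\beta g_*(\gamma)\quad\text{for all }a>0\text{ and all }\gamma.\tag{11}$$

On the other hand, every $g\in\mathbb H_0$ satisfies $g(a\gamma)=o(a^\beta)$ as $a\to\infty$. For $g=\operatorname{Cov}(\mathbb G_0(\gamma'),\mathbb G_0(\cdot))$, the spectral representation gives $g(a\gamma)=O(1+a^{2\beta-1})$, which suffices because $\beta<1$. These functions span a dense subspace of $\mathbb H_0$. The bound $|g(a\gamma)|\le\|g\|_{\mathbb H_0}a^\beta\sigma(\gamma)$ extends the property to all $g$.

With (11), this gives $g_*=0$, a contradiction. The claim follows. By Lemmas 5.1 and 5.3(b), the inequalities (3) are strict.

Now suppose the bootstrap were consistent for $\lambda(\theta_n^0)$. Let $L$ be the distribution function of $\lambda(\gamma^0)$, which is continuous and symmetric. Then $p_n=L(-\lambda(\gamma_n^0))+o_P(1)$ would be asymptotically uniform, contradicting strictness. This proves (ii).

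*Step 5: length.* If $Y=0$, scaling shows that $\gamma^1$ has the law of $2^{1/(4-2\beta)}\gamma^0$. Put $c=2^{1/(4-2\beta)}c_\alpha$. The replicate has conditional probability at least $\alpha$ of lying at or beyond each endpoint of $J_n(\alpha)$. Hence
$$\min\{r_n|J_n(\alpha)|,M\}\le2c+\alpha^{-1}E\big[\min\{(|\lambda(\gamma_n^1)|-c)_+,M\}\mid\mathcal X\big].$$
Take expectations and use (10). The upper limit is at most
$$2c+2\alpha^{-1}E(\lambda(\gamma^1)-c)_+=2E[\lambda(\gamma^1)\mid\lambda(\gamma^1)>c],$$
which is (iii). □

**Proof of Theorem 3.5.** Put $\bar W^j=n^{-1}\sum_iW_i^j$. For both kinds of weights, $EW_i^2\le2$, and in probability
$$\bar W^j\to1,\qquad\frac1n\sum_iW_i^jW_i^l\to1+\mathbf 1\{j=l\ge1\},\qquad\frac1n\sum_i(W_i^j)^2\mathbf 1\{W_i^j>L\}\to e_j(L),\tag{12}$$
where $e_j(L)\to0$ as $L\to\infty$. Note also that $\sqrt n=r_n^{2-\beta}$.

*Rate.* Condition on the weights, symmetrize, and apply Dudley's entropy bound with $Q$ proportional to $\sum_i(W_i^j)^2\delta_{X_i}$. By (C1),
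$$E\|\mathbb P_n^j-\bar W^j\mathbb P\|_{\mathcal M_\delta}\le\frac CnE\Big(\sum_i(W_i^j)^2M_\delta^2(X_i)\Big)^{1/2}\le Cn^{-1/2}\delta^\beta.\tag{13}$$
With $\delta=\operatorname{diam}\Theta$, this and (C3)–(C5) show that $\theta_n^j\to\theta_0$ in probability.

By (C3) and (C4), there are $c,\epsilon>0$ with the following property. For $L$ and $n$ large, with probability arbitrarily close to one, $\bar W^j\ge1/2$ and
$$\mathbb P\tilde{\mathbf m}_{\theta_0+b,\hat h^j}\le L|b|/r_n-c|b|^2\quad\text{for }|b|\le\epsilon.$$
We may also assume that $|\theta_n^j-\theta_0|\le\epsilon/2$ and that the remainder in (C5) is at most $r_n^{-2}$. If then $2^{l-1}<|\gamma_n^j|\le2^l$ with $l$ large, (C5) forces
$$\|\mathbb P_n^j-\bar W^j\mathbb P\|_{\mathcal M_{2^l/r_n}}\ge c\,4^{l-2}r_n^{-2}.$$
By (13), this has probability at most $C2^{-l(2-\beta)}$. Summing over large $l$ gives $|\gamma_n^j|=O_P(1)$. With (C5), this proves (A3).

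*Weak convergence.* We use Theorem 2.11.1 of van der Vaart and Wellner (1996). Let $Z_{ni}$ be independent, suitably measurable processes on a totally bounded semimetric space $(\mathcal T,\rho)$. Put $d_n^2(s,t)=\sum_i\{Z_{ni}(s)-Z_{ni}(t)\}^2$. Then $\sum_i(Z_{ni}-EZ_{ni})$ is asymptotically $\rho$-equicontinuous provided that, for all $\eta>0$ and $\delta_n\downarrow0$,
$$\sum_iE\|Z_{ni}\|_{\mathcal T}^2\mathbf 1\{\|Z_{ni}\|_{\mathcal T}>\eta\}\to0,\qquad\sup_{\rho(s,t)<\delta_n}Ed_n^2(s,t)\to0,$$
and $\int_0^{\delta_n}\sqrt{\log N(\epsilon,\mathcal T,d_n)}\,d\epsilon\to0$ in probability.

Choose $\epsilon_n\to0$ with $\Pr(d_{\mathcal H}(\hat h^j,h^0)>\epsilon_n)\to0$. Put $h_n=h$ if $d_{\mathcal H}(h,h^0)\le\epsilon_n$, and $h_n=h^0$ otherwise. On $\mathcal T=K\times\mathcal H$, take $\rho=|\gamma-\gamma'|$ and
$$Z_{ni}(\gamma,h)=n^{-1/2}r_n^\beta W_i^j\,\tilde{\mathbf m}_{\theta_0+\gamma/r_n,h_n}(X_i).$$
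Pass to a subsequence along which (12) holds almost surely, and condition on the weights. The first requirement follows from (C1) and (12), after separating the terms with $W_i^j>L$. The second follows from (C2). The third follows from (C1), since $d_n$ is a multiple of an $L^2(Q)$ distance and the envelope has norm $O_P(1)$ in that distance.

Equicontinuity lets us replace $\hat h^j$ by $h^0$ in the centered process. For the mean we use (C3) and (C4). Uniformly on $K$,
$$\mathbb M_n^j(\gamma)=\Lambda(\gamma)+\frac1{\sqrt n}\sum_iW_i^j\Big\{r_n^\beta(\delta_{X_i}-\mathbb P)\tilde{\mathbf m}_{\theta_0+\gamma/r_n,h^0}+\gamma^\top\psi_n(X_i)\Big\}+o_P(1).$$
Given the weights, Lindeberg's theorem applies to these sums, jointly in $j$. By (12), (C2) and (C4), the limiting covariance at $(j,\gamma)$ and $(l,\gamma')$ is
$$(1+\mathbf 1\{j=l\ge1\})\operatorname{Cov}(\mathbb G(\gamma),\mathbb G(\gamma')),$$
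where $\mathbb G$ is as in (B) and $\operatorname{Cov}Y=\lim\mathbb P\psi_n\psi_n^\top$. This is the covariance of $(\mathbb G+\mathbb G^j)_j$, which proves (A1). □

Theorem 3.7 requires a version of (7) for arbitrary independent observations. Write $E_i$ and $\operatorname{Var}_i$ for the mean and variance over $X_i$ alone.

**Lemma 5.4** *If $H=H(X_1,\dots,X_n)$ takes values in $[\delta,1-\delta]$, then*
$$I(EH)\le E\Big(I(H)^2+\sum_i\operatorname{Var}_iH\Big)^{1/2}+C_\delta\sum_iE|H-E_iH|^3,$$
*where $C_\delta$ depends only on $\delta$.*

**Proof.** Let $U\in[\delta,1-\delta]$ have mean $u$, variance $v$ and third absolute central moment $w$. Then $v^2\le v^{3/2}\le w$. Taylor's formula and $I''=-1/I$ give
$$E\sqrt{I(U)^2+v}=I(u)+\frac v2I''(u)+\frac v{2I(u)}+O(w)\ge I(u)-C_\delta w.\tag{14}$$

Put $H_k=E[H\mid X_1,\dots,X_k]$ and $A_k=E\big(I(H_k)^2+\sum_{i\le k}\operatorname{Var}_iH_k\big)^{1/2}$. Jensen's inequality for the Euclidean norm gives
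$$A_k\ge E\Big(\big\{E_k\sqrt{I(H_k)^2+\operatorname{Var}_kH_k}\big\}^2+\sum_{i<k}\big\{E_k\sqrt{\operatorname{Var}_iH_k}\big\}^2\Big)^{1/2}.$$
Standard deviation is a seminorm, so $E_k\sqrt{\operatorname{Var}_iH_k}\ge\sqrt{\operatorname{Var}_iH_{k-1}}$ for $i<k$. Apply (14) to the first term. Since $y\mapsto\sqrt{y^2+b}$ is nondecreasing and 1-Lipschitz for $y,b\ge0$,
$$A_k\ge A_{k-1}-C_\delta E|H_k-H_{k-1}|^3.$$
Finally, $H_k-H_{k-1}$ is a conditional expectation of $H-E_kH$. Sum over $k$. □

**Proof of Theorem 3.7.** For a finite sample $x$, let $\varepsilon_i$ be independent uniform signs, and let $x_\varepsilon$ consist of the points with $\varepsilon_i=1$. Put
$$\chi=\mathbf 1\{T(x_\varepsilon)\le t_0\},\qquad F(x)=E_\varepsilon\chi.$$
Then $p_n=F(\mathcal X)$. Let $\pi(x)$ be the probability that deleting some single point of $x_\varepsilon$ changes $\chi$. A half-sample of $\mathcal X$ is an i.i.d. sample of binomial size. Hence (D1) and (D2) give
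$$EF(\mathcal X)\to\tfrac12,\qquad E\pi(\mathcal X)\to0.$$

*Step 1: differences.* Put $D_iF(x)=F(x)-F(x\setminus i)$. Then $D_iF=E_\varepsilon[\chi\varepsilon_i]$, and $D_jD_iF=E_\varepsilon[\chi\varepsilon_i\varepsilon_j]$ for $i\ne j$. By Bessel's inequality,
$$s^2:=\sum_i(D_iF)^2\le1,\qquad\sum_{i\ne j}(D_jD_iF)^2\le2.$$
Also $|D_iF(x)|\le\pi(x)$. Since $\pi(x\setminus j)$ is the conditional probability of the same event given $\varepsilon_j=-1$,
$$|D_iF(x\setminus j)|\le\pi(x\setminus j)\le2\pi(x).$$

*Step 2: a gradient bound.* If $s>0$, put $v_i=D_iF/s$, so that $s=E_\varepsilon[\chi\sum_iv_i\varepsilon_i]$. By the $L^1$ Berry–Esseen theorem (Chen, Goldstein and Shao 2011), this sum can be coupled with a standard normal variable at mean distance at most $C\sum_i|v_i|^3\le C\pi/s$. With (8), we get $s\le I(F)+C\pi/s$. Hence
$$s\le I(F)+\sqrt{C\pi}.\tag{15}$$

*Step 3: a law of large numbers.* From now on, functions are evaluated at $\mathcal X$ unless stated otherwise. Put $V_n=\sum_iE_i(D_iF)^2$ and $u_i=(1-E_i)(D_iF)^2$. The operators $1-E_i$ are commuting orthogonal projections. So for $i\ne j$,
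$$Eu_iu_j=E\big[\{(1-E_j)u_i\}\{(1-E_i)u_j\}\big].$$
The function $(D_iF(\mathcal X\setminus j))^2$ is annihilated by $1-E_j$. By the Cauchy–Schwarz inequality and Step 1,
$$E(s^2-V_n)^2\le E\sum_i(D_iF)^4+E\sum_{i\ne j}\big\{(D_iF(\mathcal X))^2-(D_iF(\mathcal X\setminus j))^2\big\}^2\le19E\pi^2\to0.\tag{16}$$

*Step 4: the limit.* Let $g:[0,1]\to(0,1)$ be smooth, and put $H=g(F)$. Compare $H$ with $g(F(\mathcal X\setminus i))$, which does not depend on $X_i$. This gives
$$\sum_iE|H-E_iH|^3\le C\sum_iE|D_iF|^3\le CE\pi\to0,$$
and, by Taylor's formula,
$$\operatorname{Var}_iH\le g'(F(\mathcal X\setminus i))^2E_i(D_iF)^2+CE_i|D_iF|^3.$$
Since $g'(F(\mathcal X\setminus i))^2\le g'(F)^2+C\pi$,
$$\sum_i\operatorname{Var}_iH\le\{g'(F)^2+C\pi\}V_n+C\sum_iE_i|D_iF|^3.$$
Using $EV_n\le1$, (15) and (16), we obtain
$$E\Big(\sum_i\operatorname{Var}_iH\Big)^{1/2}\le E[|g'(F)|I(F)]+o(1).$$

Lemma 5.4 now shows that every subsequential limit $p$ of $p_n$ satisfies (9) with $S=1$. Such a limit has mean $1/2$. Lemmas 5.1 and 5.3(c) give (5) and (6) along every convergent subsequence. Since $p_n\in[0,1]$, they hold along the whole sequence. □

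## 6 Appendix: Applications

### 6.1 Binary Choice and Classification with Missing Data

This is a correctly specified linear version of the missing data examples in Delsol and Van Keilegom (2020) and Bouzebda, Elhattab and Ferfache (2022). Let $L\in\{-1,1\}$ be a label, $\mathbf X_1\in\mathbb R^d$ a bounded covariate and $\mathbf X_2$ a real covariate. Let $\Theta$ be compact, and put $U=\mathbf X_2+\mathbf X_1^\top\theta_0$. We assume the following.

- Given $\mathbf X_1=x$, the variable $U$ has a density $f(u\mid x)$ that is uniformly bounded and continuous at $u=0$.
- The function $\kappa(u,x)=E[L\mid U=u,\mathbf X_1=x]$ has the sign of $u$. Also $|\kappa(u,x)|\le C|u|$, and $\kappa(u,x)/u\to\dot\kappa(x)$ as $u\to0$.
- The matrix $V=E[\dot\kappa(\mathbf X_1)f(0\mid\mathbf X_1)\mathbf X_1\mathbf X_1^\top]$ is positive definite.
- The label is observed when $\Delta=1$, and $\Pr(\Delta=1\mid L,\mathbf X_1,\mathbf X_2)=h^0(S)$. Here $S\in[0,1]$ is a known function of $\mathbf X_1$.

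Let $\mathcal H$ be the set of functions $[0,1]\to[c,1]$ with a given Lipschitz constant, where $c>0$, under the uniform metric. Assume $h^0\in\mathcal H$. Let $\hat h\in\mathcal H$ be any consistent estimator, used unchanged in every resample. The estimators maximize the weighted empirical mean of
$$\mathbf m_{\theta,h}=\frac{\Delta L}{h(S)}\,\mathbf 1\{\mathbf X_2+\mathbf X_1^\top\theta\ge0\}.$$

We check (C1)–(C5) with $\beta=1/2$. The envelope $M_\delta=c^{-1}\mathbf 1\{|U|\le C\delta\}$ is bounded and has second moment $O(\delta)$. The indicators form a VC class, and $\mathcal H$ has entropy $O(1/\epsilon)$. So (C1) holds. Dominated convergence gives (C2), with
$$\sigma^2(\gamma)=E\big[f(0\mid\mathbf X_1)\,|\mathbf X_1^\top\gamma|/h^0(S)\big].$$
This is positive for $\gamma\ne0$ because $V$ is positive definite.

Let $A_b$ be the interval between $0$ and $-\mathbf X_1^\top b$. Then
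$$\mathbb P\tilde{\mathbf m}_{\theta_0+b,h}=-E\Big[\frac{h^0(S)}{h(S)}\int_{A_b}|\kappa(u,\mathbf X_1)|f(u\mid\mathbf X_1)\,du\Big].$$
This expression is nonincreasing along rays. It equals $-\frac12b^\top Vb+o(|b|^2)$ as $b\to0$ and $h\to h^0$. Thus (C3) holds with $\Gamma=0$, and (C4) holds with $\psi_n=0$. Condition (C5) holds by construction.

The percentile interval for each coefficient is therefore asymptotically strictly conservative, and its length is $O_P(n^{-1/3})$. Taking $\Delta=1$ and $\hat h=1$ gives this conclusion for Manski's maximum score estimator.

### 6.2 Chernoff's Estimator of the Mode

Let $\mathbf m_\theta(x)=\mathbf 1\{|x-\theta|\le a\}$ for a fixed $a>0$, with $\Theta$ a compact interval. Suppose that $\mathbb P\mathbf m_\theta$ has a unique maximizer $\theta_0$, interior to $\Theta$. Suppose also that the density $f$ is bounded and differentiable at $\theta_0\pm a$, with $V=f'(\theta_0-a)-f'(\theta_0+a)>0$.

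The same checks give (C1)–(C5) for exact maximizers, with $\sigma^2(\gamma)=\{f(\theta_0-a)+f(\theta_0+a)\}|\gamma|$. Theorem 3.4(ii) then proves, asymptotically, the overcoverage observed by Léger and MacGibbon (2006).

### 6.3 The Grenander Estimator

Let $f$ be a nonincreasing density on $[0,1]$, with $f'(x_0)<0$ at an interior point $x_0$. Use Efron's weights, and let $\hat f^j$ be the right derivative of the least concave majorant of the resampled distribution function. Let $\theta_n^j$ be the smallest maximizer of $\mathbb P_n^j\mathbf m_\theta$ over $[0,1]$, where
$$\mathbf m_\theta(x)=\mathbf 1\{x\le\theta\}-f(x_0)\theta.$$
Conditions (C1)–(C5) hold with $\theta_0=x_0$, $V=-f'(x_0)$ and $\sigma^2(\gamma)=f(x_0)|\gamma|$.

By the switching relation, $\hat f^j(x_0)\le f(x_0)$ exactly when $\theta_n^j\le x_0$. The two problems therefore have the same $p_n$. By Lemma 5.3(b) and Step 4 of the proof of Theorem 3.4, the percentile interval for $f(x_0)$ is asymptotically strictly conservative at every level.
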